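# Recommender Systems Without Similar Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive recommender system asks each of $n$ users to grade a few of $m$ objects and then estimates all their grades. Known algorithms assume that many users have nearly equal preferences, or that the preference matrix has low rank. We determine which assumption is really needed. Let the grades be an arbitrary $s$-valued function of hidden user features and hidden object features, and let an adversary corrupt them. A *niche* is a square submatrix in which some grade fills exactly the off-diagonal entries. If the function has arbitrarily large niches, then $q$ probes per user leave error $\Omega(m/q)$, even without corruption and even if the object features are known.

Our main result is that this is the only obstacle. If niches have bounded size, then a polynomial-time algorithm, knowing neither the function nor the features, gives all but a $\delta$ fraction of the users an error of at most $1+\epsilon$ times their own corruption. It uses $\lceil m/n\rceil\, 2^{(\log\log (n+m))^{O(1)}}$ probes per user. The overhead is polylogarithmic for binary grades, and for users who apply personal scales to a few hidden rankings. With $s$ grades, an overhead of $\log^{\Omega(s)} n$ is unavoidable.

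## 1. INTRODUCTION

Two people can have the same taste and disagree on most of their grades. One gives five stars to every decent movie, and the other saves them for masterpieces. They still have much to learn from each other. The theory of interactive collaborative filtering says little about them, because it measures common taste by the distance between grade vectors.

One could design an algorithm for personal scales, another for users who compare objects by attributes, and so on. We ask the general question instead: *for which models of taste can preferences be reconstructed from few answers per user?* A useful answer must tolerate users who fit the model only roughly, or not at all.

**The model.** The grades form an unknown $n\times m$ matrix $A$. A *probe* reveals one entry, and the *probe complexity* of an algorithm is the largest number of probes it makes in a single row. Errors are measured in $L_1$. We write $N=n+m$.

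A *taste model* is any function $f:\mathcal U\times\mathcal V\to\{0,\dots,s-1\}$, on any two sets. Assigning features $u_x\in\mathcal U$ to the users and $v_y\in\mathcal V$ to the objects gives a matrix $B(x,y)=f(u_x,v_y)$. The true grades are real numbers and may differ from $B$ arbitrarily. Let $D_x$ be the distance between row $x$ of $A$ and row $x$ of $B$. We want to reconstruct user $x$ with error close to $D_x$, and in particular exactly when $D_x=0$.

**Previous work.** Interactive recommendation was introduced by Drineas et al. [11]. Reconstruction algorithms assume that a user has $\alpha n$ others within distance $D$. The case $D=0$ is solved in [5], and binary grades with $D>0$ are treated in [3, 13, 20]. Azar, Nisgav and Patt-Shamir [6], whose work is our starting point, reduce non-binary grades to binary ones under this assumption. They obtain error $O(D)$ with polylogarithmic overhead. Adaptive matrix completion [17, 7] assumes low rank and incoherence instead.

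Very simple models escape both approaches. Let $m=n$, and let user $x$ like the first $x$ objects of a hidden ranking. This matrix has full rank, and a user has $\alpha n$ neighbors only within distance $\Omega(\alpha n)$. With $q$ probes, similarity therefore guarantees nothing better than error of order $n/q$.

**Our Contribution.** A *niche* of size $t$ consists of users $x_1,\dots,x_t$, objects $y_1,\dots,y_t$ and a grade $a$ such that $B(x_i,y_j)=a$ exactly when $i\ne j$. Each of these users has one special object, and nobody else can help her find it. We prove that every taste model is of one of two kinds.

- *Niches are unbounded.* Then $q$ probes leave most users with error $\Omega(m/q)$. This holds even if $A=B$ and the algorithm is given $f$ and all object features (Theorem 5.1).
- *Niches have size at most $k$.* Then $\lceil m/n\rceil 2^{(\log\log N)^{O(1)}}$ probes and polynomial time give all but $\delta n$ users error at most $(1+\epsilon)D_x$ (Theorem 4.1).

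The algorithm knows only $s,k,\epsilon$ and $\delta$. It assumes nothing about $A$, and one run competes with all models of the second kind at once. Some users must be excepted, since a single 1 hidden in a zero matrix creates no niche of size two and cannot be found with few probes.

For personal scales over a few hidden rankings, which include the example above, the overhead is polylogarithmic (Theorem 3.1). The same holds for every binary model with bounded niches, with an absolute constant in the exponent (Theorem 3.2).

In this generality, non-binary grades do not reduce to binary ones. They can be harder: the exponent of the logarithm must grow linearly with $s$ (Theorem 5.3). They can also be easier: Section 5 gives a three-grade model of the second kind that becomes a model of the first kind whenever two grades are merged.

Our main technical tool is a structure theorem. In a matrix with bounded niches, almost all of any set of entries can be covered by disjoint constant rectangles, so that each row and column meets only $2^{(\log\log N)^{O(1)}}$ of them (Theorem 4.6). We do not know whether this can be improved to a polylogarithm for every $s$. We have not optimized exponents. When users do form clusters, the earlier algorithms use smaller powers of $\log N$ and make no exceptions.

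**Related Work.** Niche size is essentially the *star number* of Hanneke and Yang [14], which governs active learning of one target from a known class. Dasgupta et al. [10] study query selection for one new user when all other rows are known. In our setting no row is known in advance, and no row may be read in full.

Atminas [4] described the binary matrices with bounded niches. We use his theorem for Theorem 3.2, and the elementary Lemmas 2.1 and 4.3 adapt observations in his proof. Basit et al. [8] bound incidences in relations defined by a fixed number of comparisons. Our theorem assumes no such representation. Repeatedly querying a large constant rectangle is a classical idea in communication complexity [1, 19], and our last step is a form of max-norm learning [22]. The construction in Theorem 5.3 is a version of Chazelle's points and boxes [9], using the digit expansions of Faure [12].

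Personal scales and permutation-based models have been studied under passive random sampling, with additive errors [16, 21]. Ailon [2] obtains a $1+\epsilon$ approximation from few comparisons for the problem of ranking a single tournament.

**Organization.** Section 2 gives definitions and the results we quote. Section 3 treats personal scales and binary grades. Section 4 proves the main theorem, and Section 5 proves the lower bounds.

## 2. PRELIMINARIES

**Basic concepts and notation.** Let $G=\{0,\dots,s-1\}$, with $s\ge2$. The input is $A\in[0,s-1]^{n\times m}$. Its row $x$ is $A_x$, and $\mathrm{dist}$ denotes $L_1$ distance. Logarithms are binary, and $\ell=\lceil\log(sN)\rceil+2$. For $B\in G^{n\times m}$, let $\nu_a(B)$ be the largest size of a niche with grade $a$, and let $\nu(B)=\max_a\nu_a(B)$.

A *rectangle* is a product of a set of rows and a set of columns. It is *constant* if $B$ has one grade on it. The *load* of a family of rectangles is the largest number of them that meet one row or one column. We call $B$ *$(K,\xi)$-tileable* if, for every set $E$ of entries, some family of disjoint constant rectangles of load at most $K$ covers all but $\xi|E|$ entries of $E$.

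LEMMA 2.1. *Let $\nu_a(B)\le k$, where $k\ge1$. Every nonempty set $X$ of rows has a nonempty subset $X'$ of size at most $k$ such that any column with grade $a$ throughout $X'$ has grade $a$ throughout $X$.*

Proof: Take a minimal nonempty $X'$ with this property, and suppose $|X'|>1$. For each $x\in X'$, some column has grade $a$ on $X'\setminus\{x\}$ but not on $x$. These rows and columns form a niche. ∎

**Computational model.** Algorithms are randomized and adaptive. An algorithm halts if a user is about to exceed the stated probe budget, and we count this as a failure. We assume that $N$ exceeds an absolute constant and that $s,k,K,1/\epsilon,1/\delta\le N$. Otherwise our budgets allow probing every entry.

**Known results.** We use the inequalities of Bernstein and Hoeffding. We also use the following Chernoff bound: a sum of independent bits with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$.

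THEOREM 2.2 (Haussler [15]). *Fix a probability measure and a set family of VC dimension at most $k$. A subfamily whose pairwise symmetric differences have measure at least $\zeta$ has at most $e(k+1)(2e/\zeta)^k$ members.*

THEOREM 2.3 (Atminas [4, Theorem 2.1]). *For every $k$ there is a number $F(k)$ with the following property. If $B$ is binary and $\nu(B)\le k$, then its rows and its columns can each be partitioned into at most $F(k)$ classes so that no resulting block contains a $2\times2$ permutation matrix.*

For a real matrix $P$, let $\gamma_2(P)$ be the minimum of $\max_{x,y}\|\mathbf u_x\|_2\|\mathbf v_y\|_2$ over all representations $P(x,y)=\langle\mathbf u_x,\mathbf v_y\rangle$. Setting rows to zero does not increase it.

THEOREM 2.4 (Grothendieck's inequality; see [18]). *The function $\gamma_2$ is a norm, and it can be expressed by a semidefinite program. For all matrices $Q$ and $P$,*
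$$|\langle Q,P\rangle|\le2\gamma_2(P)\max_{\mathbf a\in\{\pm1\}^n,\ \mathbf b\in\{\pm1\}^m}\mathbf a^TQ\mathbf b .$$

## 3. THE ORDERED CASE: PERSONAL SCALES

Our algorithm competes with every $(K,\xi)$-tileable matrix that has small niches, at a cost polynomial in $K$ (Theorem 4.9). We start with two cases in which a tiling can be written down directly.

Given $r$ rankings of the objects, call a vector in $G^m$ *scaled* if it is monotone along one of them.

THEOREM 3.1. *There is an algorithm with running time $N^{O(r)}$ and probe complexity $\lceil m/n\rceil(rs\log N/\epsilon\delta)^{O(1)}$ for which the following holds with probability at least $1-1/N$. For every choice of $r$ rankings, all but $\delta n$ users $x$ have error at most $1+\epsilon$ times the distance from $A_x$ to the nearest scaled vector.*

Proof: Let $B_x$ be the nearest scaled vector, and assign $x$ to a ranking along which it is monotone. Each grade occupies an interval of that ranking. A niche cannot contain three users assigned to one ranking, since the user whose special object lies in the middle would contradict the interval property. Hence $\nu(B)\le2r$.

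Split each such interval into at most $2\ell$ dyadic intervals. For each ranking, grade and dyadic interval, form a rectangle from the users who use that triple. These rectangles partition $B$, and their load is at most $2rs\ell$. Now apply Theorem 4.9. ∎

THEOREM 3.2. *For $s=2$, the guarantee of Theorem 4.1 below holds with probe complexity $C_k\lceil m/n\rceil(\log N/\epsilon\delta)^{C}$, where $C$ is an absolute constant.*

Proof: In each block given by Theorem 2.3, the sets of objects liked by the users are nested. So the rows of the block are scaled for one ranking, and the block has a tiling of load at most $4\ell$. Thus $B$ is $(4F(k)\ell,0)$-tileable, and Theorem 4.9 applies. ∎

## 4. THE GENERAL CASE

We now allow any number of grades and assume only that niches are small.

**High-level algorithm.** The algorithm keeps an estimate $H\in G^{n\times m}$ and an error scale $g$, which it halves repeatedly. At each scale it performs two steps.

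(1) Procedure LOCATE finds for each user a set of suspicious objects, of size a small multiple of $g$. These sets contain nearly all the mistakes that a model could correct.

(2) Procedure REPAIR samples the suspicious entries and corrects them.

Tilings appear only in the analysis. The following summary is Theorem 4.9, applied with the value of $K$ from Theorem 4.6.

THEOREM 4.1. *Fix $s,k\in\mathbb N$ and $\epsilon,\delta\in(0,1)$, and let $b=(s+1)(s+2)/2$. There is a polynomial-time algorithm with probe complexity $\lceil m/n\rceil\,2^{O((\log\log N)^b)}$ whose output $\hat A$ satisfies the following with probability at least $1-1/N$. For every $B\in G^{n\times m}$ with $\nu(B)\le k$, all but $\delta n$ users $x$ have*
$$\mathrm{dist}(\hat A_x,A_x)\le(1+\epsilon)\,\mathrm{dist}(B_x,A_x).$$

### 4.1 Tiling a matrix with small niches

In this subsection $\nu(B)\le k$, and constants may depend on $k$ and $s$.

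LEMMA 4.2. *There is a constant $\eta>0$ such that, for any distributions on the rows and on the columns, some maximal constant rectangle has both sides of measure at least $\eta$.*

Proof: Some grade $a$ has product measure at least $1/s$. Let $Y_x=\{y:B(x,y)=a\}$. The rows for which $Y_x$ has measure at least $1/(2s)$ have total measure at least $1/(2s)$.

The sets $Y_x$ have VC dimension at most $k$, because shattering $k+1$ columns produces a niche of that size. By Theorem 2.2, constantly many balls of radius $1/(8ks)$ cover them. So one ball contains a set $X$ of these rows that has constant measure. By Lemma 2.1, $\bigcap_{x\in X}Y_x$ is an intersection of at most $k$ of the sets. Its measure is therefore at least $\frac1{2s}-\frac{2k}{8ks}=\frac1{4s}$. Extend the resulting rectangle to a maximal one. ∎

Call a submatrix *simpler* if its value of $\sum_a\nu_a$ is less than that of $B$.

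LEMMA 4.3. *Let $R\times C$ and $R'\times C'$ be maximal constant rectangles with the same grade. Then $R\subseteq R'$ if and only if $C'\subseteq C$. If these inclusions fail, then $R'\times C$ is simpler.*

Proof: The equivalence follows from maximality. Let $a$ be the grade and let $x\in R\setminus R'$. By maximality, $B(x,y)\ne a$ for some $y\in C'$. Row $x$ has grade $a$ on $C$, and column $y$ has grade $a$ on $R'$. So $x$ and $y$ enlarge every niche of grade $a$ in $R'\times C$. ∎

**The tree.** Fix a nonempty set $E$ of entries. We build a tree in which each node $v$ holds a nonempty set $E_v\subseteq E$, and the root holds $E$. Apply Lemma 4.2 to the row and the column of a uniform entry of $E_v$. This gives a maximal constant rectangle $R_v\times C_v$ of $B$, whose grade we call the grade of $v$. Entries of $E_v$ inside this rectangle stop at $v$. Every other entry $(x,y)$ moves to one of three children:

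- by a *row step* if $x\in R_v$;
- by a *column step* if $y\in C_v$;
- by a *blank step* otherwise.

Empty children are omitted. Each child holds at most $(1-\eta)|E_v|$ entries, so the depth is at most $L=\lceil2\eta^{-1}\ln N\rceil$.

A *path* is a downward sequence of consecutive steps. It may start anywhere and may be empty. A step has the grade of the node it leaves, and $n_z(\pi)$ counts the steps of grade $z$ in $\pi$. We use the following terms.

- $Z(\pi)$ is the intersection of the sets $R_v$ over the nodes $v$ that $\pi$ leaves by a row step. It is the set of all rows if there are no such nodes.
- A node $w$ *clashes* with $\pi$ if $\pi$ takes a column step from some node $v$ that has the same grade as $w$ and satisfies $R_v\not\subseteq R_w$.
- The path $\pi$ *settles* $w$ if $w$ clashes with $\pi$ or $Z(\pi)\subseteq R_w$.
- The path $\pi$ *follows* a set of rows $Z$ if each of its steps, say from $v$, is a row step exactly when $Z\subseteq R_v$.

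A row outside $R_v$ may continue into both the column child and the blank child, so it may reach very many nodes. Suppose that it later takes a row step of the same grade, from a node $w$ below the blank child. Then $w$ clashes with the column branch, and Lemma 4.3 lets us remove the row from that branch inside a simpler rectangle.

Each node can afford only a few such rectangles, so it must know which nodes $w$ to consider. A path $\pi$ finds them by running the other branches on $Z(\pi)$, as if that set were a single row. The next definition makes this precise.

Given $0<\xi\le1/2$, set $\Lambda=\lceil\eta^{-1}\ln(2^{s+2}s(L+1)^3/\xi)\rceil$ and $\kappa_0=1$. Define increasing sequences by
$$\Gamma_j=\Lambda+\lceil2\eta^{-1}\ln(4\kappa_j)\rceil,\qquad d_j=4j^2\Gamma_{j-1}(\lceil\log L\rceil+2)^j+1,\qquad\kappa_j=\bigl(4+(L+1)^j2^{j\Lambda}\bigr)^{d_j}.$$
Since $\log L=O(\Lambda)$, we have $\Gamma_0=O(\Lambda)$ and $\Gamma_j=O(\Gamma_{j-1}\Lambda^{j+1})$. Hence $\log\kappa_s=O(\Lambda^b)$.

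DEFINITION 4.1. *Let $S$ be a set of grades. An $S$-run of a path is a maximal subpath whose steps all have grades in $S$.*

*(a) $\mathrm{Cand}(\pi,S,t)$ is the set of endpoints of the paths that start where $\pi$ starts, are no longer than $\pi$, have at most $t$ steps with grades outside $S$, and have all their $S$-runs accepted by $Z(\pi)$.*

*(b) A path is regular if it satisfies two conditions.*

- *(R1) For every grade $z$, every subpath with $\Lambda$ steps of grade $z$ contains a row step of grade $z$.*
- *(R2) Let $\pi'\omega$ be a subpath, written as two consecutive parts. If $S\subsetneq G$, $t\ge1$ is an integer and $n_z(\omega)\ge\Gamma_{|S|}t$, then $\omega$ settles every node of grade $z$ in $\mathrm{Cand}(\pi',S,t)$.*

*(c) $\mathrm{List}(\pi)$ is the set of nodes $w$ that clash with $\pi$ and are reached from the start of $\pi$ by a path that is shorter than $\pi$ and accepted by $Z(\pi)$.*

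*(d) A set of rows $Z$ accepts $\pi$ if $\pi$ is regular, $\pi$ follows $Z$, and $Z\not\subseteq R_w$ for every subpath $\pi'$ of $\pi$ and every $w\in\mathrm{List}(\pi')$.*

The regularity and the list of a path refer only to acceptance of strictly shorter paths. So the definition is a valid induction on length. Regularity and acceptance pass to subpaths. We also have the following monotonicity property.

(M) If $Z$ accepts $\pi$, $Z\subseteq Z'$ and $\pi$ follows $Z'$, then $Z'$ accepts $\pi$.

The next lemma is the core of the proof.

LEMMA 4.4. *Fix a node, a set of rows $Z$ and a set of $j$ grades. At most $\kappa_j$ paths start at that node, use only those grades, and are accepted by $Z$.*

Proof: For $j=0$ there is only the empty path. Let $j\ge1$ and $\Gamma=\Gamma_{j-1}$. Call a subpath $\sigma$ of $\pi$ *short* if it is followed in $\pi$ by $j$ consecutive subpaths $\omega_1,\dots,\omega_j$ with $n_z(\omega_i)\ge j\Gamma n_z(\sigma)$ for all $i$ and $z$.

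*Cutting a path.* Cut $\pi$ greedily into pieces $\sigma_1,\sigma_2,\dots$. Each piece is the longest short subpath starting at the current node, or a single step if that subpath is empty. Let $\sigma_i^+$ be this longest short subpath extended by one step. It is not short, and the subpaths $\sigma_i^+$ with $i$ odd are disjoint.

Classify them by the bit lengths of their $j$ counts $n_z$. There are at most $(\lceil\log L\rceil+2)^j$ classes, and within a class the counts agree up to a factor of two. If a class had more than $2j^2\Gamma$ members, its first member would be short, since each $\omega_i$ could contain $2j\Gamma$ of the later ones. So there are at most $d_j$ pieces.

The *label* of a short piece records its counts $n_z$. It also records, for each $z$, which of the last $\Lambda$ steps of grade $z$ are column steps. We claim that, among paths accepted by $Z$, a short piece is determined by its starting node and its label. There are at most $(L+1)^j2^{j\Lambda}$ labels and three single steps, so the claim implies the lemma.

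*Proof of the claim.* Let $\sigma\ne\tilde\sigma$ be short pieces of two accepted paths, with the same start and the same label. They have equal length, so they part at some node $v$, say of grade $a$. Both follow $Z$, so neither takes a row step there. Name them so that $\sigma$ takes the column step and $\tilde\sigma$ takes the blank step.

Since the labels agree, at least $\Lambda$ more steps of grade $a$ occur in $\tilde\sigma$. By (R1), one of them is a row step, from some node $w$. Thus $Z\subseteq R_w$. The set $C_w$ contains the column of an entry of $E_w$, and that column is outside $C_v$. By Lemma 4.3, $w$ clashes with $\sigma$.

List the grades occurring in $\sigma$ as $z_1,\dots,z_h$, in nonincreasing order of their counts. Let $\omega_1,\dots,\omega_j$ witness that $\sigma$ is short. Put $\pi_i=\sigma\omega_1\cdots\omega_i$ and $Z_i=Z(\pi_i)$, so that
$$Z_0\supseteq Z_1\supseteq\dots\supseteq Z_h\supseteq Z.$$
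Let $\rho$ be the longest prefix of $\tilde\sigma$ that follows $Z_h$. Below, the nodes of $\rho$ include its endpoint. By (M), $Z_h$ accepts every prefix of $\rho$, and these prefixes are shorter than $\pi_h$. Hence any node of $\rho$ that clashes with $\pi_h$ lies in $\mathrm{List}(\pi_h)$. Since $Z$ accepts $\pi_h$, we obtain:

(∗) If a node $v'$ of $\rho$ clashes with $\pi_h$, then $Z\not\subseteq R_{v'}$.

In particular $w$ is not on $\rho$, so $\rho$ is a proper prefix of $\tilde\sigma$. Let $w^*$ be its endpoint. The next step of $\tilde\sigma$ follows $Z$ but not $Z_h$. Therefore $Z\subseteq R_{w^*}$ and $Z_h\not\subseteq R_{w^*}$. By (∗), $\pi_h$ does not settle $w^*$.

We reach a contradiction by showing, by induction on $i$, that $\omega_i$ settles every node of grade $z_i$ on $\rho$. Let $S=\{z_1,\dots,z_{i-1}\}$. By induction, a node $v'$ of $\rho$ with grade in $S$ either satisfies $Z_{i-1}\subseteq R_{v'}$ or clashes with $\pi_h$. In the second case $Z\not\subseteq R_{v'}$, by (∗). In both cases, $Z_{i-1}\subseteq R_{v'}$ holds exactly when $Z\subseteq R_{v'}$.

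So every $S$-run of $\rho$ follows $Z_{i-1}$, and by (M) it is accepted by $Z_{i-1}$. The pieces $\sigma$ and $\tilde\sigma$ have the same counts, so $\rho$ has at most $t=j\,n_{z_i}(\sigma)$ steps with grades outside $S$. Hence all nodes of $\rho$ lie in $\mathrm{Cand}(\pi_{i-1},S,t)$. Since $n_{z_i}(\omega_i)\ge\Gamma t\ge\Gamma_{|S|}t$, condition (R2) completes the induction.

The grade of $w^*$ is one of $z_1,\dots,z_h$. So $\pi_h$ settles $w^*$, a contradiction. ∎

LEMMA 4.5. *The path from the root taken by a uniform entry of $E$ is regular with probability at least $1-\xi/2$.*

Proof: Given that the entry reaches $v$, it is uniform in $E_v$. With probability at least $\eta$, it stops or takes a row step. The same holds for a column step. So, for a fixed starting depth and grade, (R1) fails with probability at most $e^{-\eta\Lambda}$.

For (R2), fix $S$, $z$, $t\le L$ and the depths at which $\pi'$ starts and ends. Condition on the path up to the end of $\pi'$. This determines $\mathrm{Cand}(\pi',S,t)$. Writing $\kappa=\kappa_{|S|}$ and applying Lemma 4.4 to each run, we see that its size is at most $\sum_{i\le t}3^i\kappa^{i+1}\le(4\kappa)^{2t}$.

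Let $w$ be a candidate of grade $z$, and let $v$ be a node of grade $z$ that the entry reaches from now on. If $R_v\subseteq R_w$, a row step from $v$ settles $w$. Otherwise a column step does. So the probability that some such candidate is unsettled after $\Gamma_{|S|}t$ more steps of grade $z$ is at most
$$(4\kappa)^{2t}(1-\eta)^{\Gamma_{|S|}t}\le e^{-\eta\Lambda}.$$
There are at most $2^{s+1}s(L+1)^3$ events in all, and the choice of $\Lambda$ gives the lemma. ∎

THEOREM 4.6. *If $\nu(B)\le k$ and $0<\xi\le1/2$, then $B$ is $(K,\xi)$-tileable with $\log K=O\bigl((\log\log N+\log\frac1\xi)^b\bigr)$.*

Proof: We first cover all but $\xi|E|$ entries of $E$ by disjoint rectangles that are constant or simpler.

The tree is symmetric in rows and columns, so Definition 4.1 and Lemmas 4.4 and 4.5 have transposed versions. Let $\pi_v$ be the path from the root to $v$. Call $v$ *good* if $\pi_v$ is regular in both versions. Let $X_v$ be the set of rows $x$ such that $\{x\}$ accepts $\pi_v$, and define $Y_v$ likewise for columns. At the root, $X_v\times Y_v$ is the whole matrix.

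At a good node $v$, split $X_v\times Y_v$ into four parts according to $R_v$ and $C_v$. Output the part inside $R_v\times C_v$. Each other part $X'\times Y'$ corresponds to a possible child $v'$. Discard it if that child is absent or is not good. Otherwise it contains $X_{v'}\times Y_{v'}$, which is handled at $v'$.

Every row of $X'\setminus X_{v'}$ lies in $R_w$ for some $w$ on the list of a subpath of $\pi_{v'}$. Group these rows by a choice of $w$, and output each group times $Y'$. The node $w$ clashes through a column step from some node $v_0$ of $\pi_{v'}$, and $Y'\subseteq C_{v_0}$. So the output lies in $R_w\times C_{v_0}$, which is simpler by Lemma 4.3. Treat $X_{v'}\times(Y'\setminus Y_{v'})$ symmetrically.

The output rectangles are disjoint. They cover every entry of $E$ whose path is regular in both versions, so by Lemma 4.5 they miss at most $\xi|E|$ entries. By Lemma 4.4, each list has at most $\kappa_s$ nodes, and each row or column belongs to $X_v$ or $Y_v$ for at most $\kappa_s$ nodes $v$. The load is therefore $O(L^2\kappa_s^2)=2^{O(\Lambda^b)}$.

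Now repeat inside each simpler rectangle, using the entries of $E$ that it contains. Since $\sum_a\nu_a(B)\le sk$, there are at most $sk+1$ rounds. Loads multiply and lost fractions add. Using $\xi/(sk+1)$ in every round proves the theorem. ∎

### 4.2 Locating the mistakes

From now on $s,k,K,\epsilon,\delta$ are arbitrary parameters, and hidden constants are absolute. Set $\tau=\epsilon\delta/(100\ell)$. Call $B$ *admissible* if $\nu(B)\le k$ and $B$ is $(K,\tau/(2s))$-tileable. Tiling the uncovered entries $2\ell$ times covers all of an admissible matrix by constant rectangles, with load at most $J=2\ell K$.

Fix an estimate $H$ and a scale $g\ge1$ that is a power of two, and put $\Delta=\tau ng$. An entry is a *mistake* if $|A(x,y)-H(x,y)|>1/2$. A user is *close* if $\mathrm{dist}(H_x,A_x)\le g$. Such a user has at most $2g$ mistakes.

Given $B$, let $T$ be the set of close users with $\mathrm{dist}(B_x,A_x)\le g$. For $x\in T$, the rows $H_x$ and $B_x$ differ in at most $2g$ places. A mistake is *fixable* if $x\in T$ and $B(x,y)\ne H(x,y)$.

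The procedure gathers *panels* of users whose estimates nearly agree on a set of objects. By Lemma 2.1, the fixable mistakes of a panel lie in few columns. A mistake found by one member is therefore a useful warning for the others.

Let $c$ and $W$ be the least powers of two with
$$c\ge1000sk^2J\ell^2/\tau,\qquad W\ge2s\ell J\lceil m/n\rceil/\tau,$$
and put $d=2(k+1)g$ and $M=64Jc$. A *template* is a pair $(a,Y)$, where $Y$ is the set of objects to which $H$ gives grade $a$ in all of some $1$ to $k$ rows. User $x$ *fits* the template if $H(x,y)\ne a$ for at most $d$ objects $y\in Y$.

**Algorithm 1** LOCATE$(H,g)$

(1) For every user $x$, let $U_x$ be the set of all objects.

(2) For each power of two $w\in[32cg,m]$, in decreasing order, run the following *level*. Set $h=\max(1,w/W)$, $p=\min(1,c/h)$ and $\theta=w/(2h)$. User $x$ is *eligible* for $(a,Y)$ if she fits it, has joined fewer than $8J$ panels at this level, and has at least $w$ objects $y\in U_x\cap Y$ with $H(x,y)=a$. While some template has $h$ eligible users, form a panel of $h$ of them and do the following.

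- (2a) Each member $x$ chooses a set $F_x$ of $w$ such objects and probes each independently with probability $p$.
- (2b) Each member *flags* the objects on which she found a mistake, up to a limit of $\theta$ objects.
- (2c) Each member removes from $U_x$ the objects of $F_x$ that no member flagged.

(3) Replace every $U_x$ of size greater than $Mg$ by the empty set. Output $U=\{(x,y):y\in U_x\}$.

LEMMA 4.7. *With probability at least $1-N^{-2}$, LOCATE makes at most $48J\ell cW$ probes per user, and for every admissible $B$ at most $\Delta/s$ fixable mistakes lie outside $U$.*

Proof: We first describe three events for each panel. None of them depends on $B$.

- No member makes more than $6cW$ probes. The expected number is $pw\le cW$.
- No close member finds more than $\theta$ mistakes. The expected number is at most $2gp\le\theta/8$. If $p=1$, the event is certain. Otherwise $\theta=W/2\ge10\ell$, and the Chernoff bound applies.
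- If an object is a mistake in $F_x$ for at least $10\ell h/c$ close members $x$, then one of them probes it.

Conditioned on the past, each fails for a given member or object with probability at most $2^{-10\ell}$. The panel sizes sum to at most $8J\ell n$. So all the events hold with probability at least $1-N^{-2}$, and we assume that they do. This gives the probe bound. Now fix an admissible $B$ and a cover of load at most $J$.

*Few users of $T$ are affected by Step 3.* Say that $x\in T$ becomes *stuck* at the first level $w$ after which some rectangle of the cover that meets row $x$ has at least $2w$ columns in $U_x$. A user who is not stuck after level $w$ has $|U_x|\le2Jw$. Hence a user who is not yet stuck starts level $w$ with $|U_x|\le4Jw$. This also holds at the first level.

A panel raises at most $h\theta=w/2$ flags, so joining it shrinks $U_x$ by at least $w/2$. Therefore a user who becomes stuck at level $w$ has joined fewer than $8J$ panels at that level.

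Consider a rectangle $R\times C$ of the cover, with grade $a$ and $R\cap T\ne\emptyset$. Apply Lemma 2.1 to $R\cap T$, and let $(a,Y)$ be the template of the resulting rows. Outside at most $2kg$ columns, $H$ and $B$ agree on all these rows. It follows that $|C\setminus Y|\le2kg$ and that every user in $R\cap T$ fits $(a,Y)$.

A user who becomes stuck because of $R\times C$ thus has at least $2w-d\ge w$ objects $y\in U_x\cap Y$ with $H(x,y)=a$. She is still eligible when the level ends. So there are at most $h-1\le w/W$ such users. At most $Jm/(2w)$ rectangles have $2w$ or more columns. Over all levels, the number of stuck users is at most $\ell Jm/(2W)\le\tau n/(4s)$. Together they have at most $\Delta/(2s)$ mistakes. Every other user of $T$ ends with $|U_x|\le Mg$.

*Few fixable mistakes are removed in Step 2c.* Consider a panel with template $(a,Y)$. Each member in $T$ has $B(x,y)\ne a$ for at most $d+2g\le6kg$ objects of $Y$. By Lemma 2.1, at most $6k^2g$ objects of $Y$ have this property for some member in $T$. Every fixable mistake removed by the panel lies on one of these objects.

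An unflagged object is a mistake in $F_x$ for fewer than $10\ell h/c$ close members. So the panel removes at most $60k^2g\ell h/c$ fixable mistakes. The total over all panels is at most $480k^2J\ell^2ng/c\le\Delta/(2s)$. ∎

### 4.3 Correcting the estimates

A *policy* is a tuple $P=(P^a)_{a\in G}$ of nonnegative $n\times m$ matrices whose sum is at most 1 in every entry. To *apply* it, independently replace $H(x,y)$ by $a$ with probability $P^a(x,y)$, for each $(x,y)\in U$. With the remaining probability the entry is unchanged.

Let $Q^a(x,y)=|H(x,y)-A(x,y)|-|a-A(x,y)|$ on $U$, and let it be zero elsewhere. The expected decrease in error is $Q(P)=\sum_a\langle Q^a,P^a\rangle$. Write $\|P\|=\sum_a\gamma_2(P^a)$, and let $P_X$ be $P$ with the rows outside $X$ set to zero. Put
$$u=Mg,\qquad\lambda=\frac{\Delta}{sK},\qquad\beta=\frac{\lambda\tau}{2sM},\qquad p'=\frac{36s^2nuN}{\beta^2}=\frac{144s^6K^2M^3N}{\tau^4ng}.$$

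**Algorithm 2** REPAIR$(H,U,g)$

(1) If $p'\ge1$, probe all of $U$, replace those entries of $H$ by nearest grades, and return.

(2) Probe each entry of $U$ independently with probability $p'$. Let $\tilde Q^a$ equal $Q^a/p'$ on the probed entries and zero elsewhere.

(3) Find a policy $P$ that maximizes $\tilde Q(P)-\lambda\|P\|$ to within $\Delta$, by semidefinite programming.

(4) Apply $P$ and return the result.

LEMMA 4.8. *With probability at least $1-N^{-2}$, REPAIR makes at most $6p'u$ probes per user and its output $H'$ has the following property. Take any family of disjoint rectangles of load at most $K$, each marked with a grade. Let $H^\circ$ be obtained from $H$ by writing these grades in the entries of $U$ that the family covers. Then every set $X$ of users satisfies*
$$\sum_{x\in X}\mathrm{dist}(H'_x,A_x)\le\sum_{x\in X}\mathrm{dist}(H^\circ_x,A_x)+5\Delta.$$

Proof: This is immediate if $p'\ge1$, so let $p'<1$. The probe bound follows from the Chernoff bound.

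For fixed sign vectors, $\mathbf a^T(\tilde Q^a-Q^a)\mathbf b$ is a sum of at most $nu$ independent centered terms. Each has magnitude at most $s/p'$ and variance at most $s^2/p'$. By Bernstein's inequality, the sum exceeds $\beta/2$ with probability at most $\exp(-p'\beta^2/(12s^2nu))=e^{-3N}$. A union bound and Theorem 2.4 show that, with probability at least $1-e^{-N}$,
$$|\tilde Q(P')-Q(P')|\le\beta\|P'\|\quad\text{for every policy }P'.\tag{1}$$

Comparing $P$ with the zero policy gives $\lambda\|P\|\le\tilde Q(P)+\Delta\le snu+\beta\|P\|$. Since $\beta\le\lambda/2$, we get $\|P\|\le2snu/\lambda$, and hence $\beta\|P\|\le\Delta$.

The marked family defines a zero-one policy $P^\circ$. Represent each row and column by its incidence vector with the rectangles of a given grade. This shows that $\|P^\circ\|\le sK$. The policy that equals $P^\circ$ on $X$ and $P$ elsewhere has norm at most $\|P\|+sK$. Comparing it with $P$ gives
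$$\tilde Q(P^\circ_X)\le\tilde Q(P_X)+\lambda sK+\Delta=\tilde Q(P_X)+2\Delta.$$
Applying (1) to both sides gives $Q(P^\circ_X)\le Q(P_X)+4\Delta$.

Finally, consider the random choices in Step 4. By Hoeffding's inequality, the actual decrease in error on $X$ is less than $Q(P_X)-\Delta$ with probability at most $\exp(-2\Delta^2/(s^2nu))$. Since $p'<1$, this is at most $e^{-2N}$. A union bound over the $2^n$ sets $X$ completes the proof. ∎

The complete algorithm starts with $H=0$. For $g=2^{\lceil\log(sm)\rceil},\dots,4,2,1$, it runs LOCATE and then REPAIR. It outputs the last estimate.

THEOREM 4.9. *The algorithm runs in time $N^{O(k)}$ and has probe complexity $\lceil m/n\rceil(skK\log N/\epsilon\delta)^{O(1)}$. With probability at least $1-1/N$, for every admissible $B$, all but $\delta n$ users have error at most $(1+\epsilon)\,\mathrm{dist}(B_x,A_x)$.*

Proof: There are at most $\ell$ scales, and at most $sn^k$ templates at each. The time and probe bounds follow from the choices of parameters and Lemmas 4.7 and 4.8. With probability at least $1-1/N$, both lemmas hold at every scale. Fix an admissible $B$ and write $D_x=\mathrm{dist}(B_x,A_x)$.

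Consider a scale $g$, and let $e_x$ and $e'_x$ be the errors before and after it. There are at most $2gn$ fixable mistakes. By tileability, a disjoint family of constant rectangles of load at most $K$ covers all but $\Delta/s$ of them. Define $H^\circ$ from this family.

In the rows of $T$ we have $|H^\circ-A|\le|B-A|$ at every entry, except at fixable mistakes that are uncovered or outside $U$. There are at most $2\Delta/s$ of those. Lemma 4.8 therefore gives
$$\sum_{x\in X}e'_x\le\sum_{x\in X}D_x+7\Delta\quad\text{for all }X\subseteq T.$$
With the empty family, it also gives $\sum_{x\in X}e'_x\le\sum_{x\in X}e_x+5\Delta$ for every $X$.

Call $x$ *exceptional* at this scale if $e'_x>e_x+\epsilon g/8$, or if $x\in T$ and $e'_x>D_x+\epsilon g/8$. Applying the two inequalities to the respective sets of such users bounds their number by $96\tau n/\epsilon\le\delta n/\ell$. So at most $\delta n$ users are ever exceptional.

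Let $x$ be any other user. She belongs to $T$ at the first scale. If she belongs to $T$ at scale $g$ and $D_x\le g/4$, then $e'_x\le g/2$, so she belongs to $T$ at the next scale.

Suppose that some scale has $D_x>g/4$, and take the first one. After that scale her error is at most $D_x+\epsilon g/8$. All later scales together add at most $\epsilon g/8$. Her final error is at most $D_x+\epsilon g/4\le(1+\epsilon)D_x$.

Otherwise $D_x\le1/4$, and her final error is at most $3/8$. Her output and $B_x$ are then integer vectors at distance less than 1, so they are equal. ∎

## 5. LOWER BOUNDS

We first show that large niches rule out efficient reconstruction. Together with Theorem 4.1, this proves the dichotomy.

THEOREM 5.1. *Let $f$ be a taste model with arbitrarily large niches, and let $t=10(q+1)\le m$. There is a distribution on matrices of $f$, with fixed object features, such that any algorithm with probe complexity $q$ gives each user error at least $\lfloor m/t\rfloor$ with probability at least $9/10$.*

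Proof: Take features $u_1,\dots,u_t$ and $v_1,\dots,v_t$ that form a niche with grade $a$. Split the objects into $t$ groups of size at least $\lfloor m/t\rfloor$, and give group $i$ the feature $v_i$. Give each user an independent uniform feature among the $u_i$.

Fix a user $x$, the features of the other users and the algorithm's coins. Consider the run in which $x$ answers $a$ to every probe. It probes her in at most $q$ groups. If her special group is not among them, this is the true run. Her possible rows are at pairwise distance at least $2\lfloor m/t\rfloor$, so the output of this run is at distance less than $\lfloor m/t\rfloor$ from at most one of them. Thus at most $q+1$ of her $t$ possible features lead to such a small error. ∎

Next we compare binary and non-binary grades. A *comparison* is a condition $\phi(x)<\psi(y)$ or $\phi(x)\le\psi(y)$, for real functions $\phi$ and $\psi$.

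LEMMA 5.2. *If the entries of grade $a$ are those satisfying a conjunction of $h$ comparisons, then $\nu_a(B)\le h$.*

Proof: Each diagonal entry of a niche violates a comparison. For one comparison, the sets of users satisfying it for the various objects are nested. So two diagonal entries cannot violate the same one. ∎

For example, let $u,v\in\mathbb R^3$, and let $f(u,v)$ be the first index $i$ maximizing $u_i+v_i$. By Lemma 5.2, its niches have size at most two. But for $u=(\frac12,j,-j)$ and $v=(0,-j',j')$ with integers $j,j'$, the first index wins exactly when $j=j'$. Permuting coordinates gives the same for the other indices. So merging any two grades creates unbounded niches.

THEOREM 5.3. *Fix $r\ge2$ and let $s=2r+2$. For infinitely many $n$, and some $m\le n$, there is a distribution on matrices with $\nu(B)\le2r$ for which the following holds. Any algorithm that exactly reconstructs more than half the users in expectation has probe complexity $\Omega((\log n/\log\log n)^{r-1})$.*

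Proof: Let $t$ be large, put $D=\binom{t+r-2}{r-1}$, and choose a prime $p\in[D,2D]$. The users are the $n=p^t$ polynomials in $\mathbb F_p[X]$ of degree less than $t$. For $1\le i\le r$, the *$i$th string* of a user lists her coefficients in powers of $X-i$, lowest first.

An object specifies lengths $e_1,\dots,e_r\ge0$ with sum $t-1$, and a prefix of length $e_i$ for each string. There are $m=Dp^{t-1}\le n$ objects, and each user matches exactly $D$ of them. By the Chinese remainder theorem, the users matching an object form a line with direction $\prod_i(X-i)^{e_i}$. Distinct objects give distinct lines, so they share at most one user.

If a user does not match an object, her grade records the first $i$ at which the prefixes differ, and whether hers is lexicographically smaller or larger. Each of these $2r$ grades is a conjunction of at most $2r$ comparisons, so Lemma 5.2 applies. Each matching pair independently receives one of two further grades, uniformly at random. A niche of size four in either of these grades would give two users matching the same two objects. Hence $\nu(B)\le2r$.

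Every row contains $D$ independent bits that can be learned only by probing them. With fewer than $D$ probes, a user is reconstructed exactly with probability at most $1/2$. Finally, $\log n=\Theta(t\log t)$ and $D=\Theta(t^{r-1})$. ∎
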